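\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bU}{{\bf U}}
\newcommand{\bS}{{\bf S}}
\newcommand{\beps}{\boldsymbol{\epsilon}}

\begin{document}

\begin{center}
\large\bf A short proof of the empirical likelihood theorem for partial functional linear regression based on B-splines
\end{center}

\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\vspace*{1\baselineskip}

\begin{center}
\bf Abstract
\end{center}

We give a short proof of the theorem of Yuan and Zhang (2017) that the B-spline empirical likelihood statistic in the partial functional linear model has a weighted chi-square limit. The proof consists of two conditional second moment bounds and an elementary two-sided inequality for the likelihood ratio. It needs no asymptotic theory for the least squares estimators, no bound on the spline Gram matrix and no Lagrange multiplier equation. It also works under weaker assumptions. In particular, the number of knots may be $o(n)$ rather than $o(\sqrt n)$.

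\section{Introduction}

The \textit{partial functional linear model} explains a scalar response by a random curve together with finitely many scalar covariates. Shin (2009) estimated its parameters by functional principal components. Zhou et al.\ (2016) used polynomial splines, and obtained a normal limit for the estimated regression parameters and a convergence rate for the estimated slope function.

Yuan and Zhang (2017) combined the spline fit with the empirical likelihood (EL) of Owen (1990, 2001), and found that the limit of the EL statistic is a weighted sum of independent $\chi^2_1$ variables. Their proof, the only earlier one we know, rests on both results of Zhou et al.\ (2016). It then splits the second moment matrix of the estimating functions into six terms, three of which involve the inverse of the spline Gram matrix, and finally bounds and expands a Lagrange multiplier. The general results of Hjort et al.\ (2009), or the deterministic quadratic approximation of Peng and Schick (2013), can replace this last step. They are themselves proved by locating the multiplier, and their hypotheses must still be checked in the model.

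In this paper we shorten both parts of the argument. First, at the true parameter the spline residuals depend only on the curves and the errors. By conditioning on these, we bound the error in the second moment matrix and the main error in the sum of the estimating functions by one and the same quantity. The estimators of the regression parameters and of the slope function never appear. Second, a single explicit list of numbers $u_i$ traps the likelihood ratio between $\prod e^{u_i}(1-u_i)$ and $\prod(1+u_i)^{-1}$, and these products agree to second order. So the maximizing weights need not be found, and the convex hull condition needs no separate proof. Beyond textbook probability, we quote only the classical error bound for spline approximation.

The tools have earlier sources. Treating a series fit purely as a projection, so that the bias is a product of two approximation errors, is the approach of Donald and Newey (1994) and Cattaneo et al.\ (2018) to partially linear models. The latter assume bounded conditional moments of the covariate residuals, which are not available here. The weights behind our lower bound are those of Euclidean likelihood (Owen (1991), Bonnal and Renault (2004)). Duchi et al.\ (2021) and Namkoong (2026) also derive EL limits by working directly with the weights. Our upper bound is weak duality, written as the arithmetic--geometric mean inequality as in, for example, Lemma A.9 of Gao et al.\ (2026). Our contribution is the short route from these tools to the full theorem.

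Section 2 gives the model and the assumptions. Section 3 defines the likelihood ratio and states the theorem, and Section 4 proves it. The statistic is unchanged, so we refer to Yuan and Zhang (2017) for simulations.

\section{The model and the B-spline method}

Let $(X_i,\bZ_i,\epsilon_i)$, $i=1,\dots,n$, be independent and identically distributed, and let
\[
Y_i=\bZ_i^T\beta_0+\langle X_i,\alpha\rangle+\epsilon_i .
\]
Here $\bZ_i=(Z_{i1},\dots,Z_{ip})^T\in\mathbb R^p$, while $X_i$ and $\alpha$ belong to $L^2([0,1])$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The error $\epsilon_i$ is independent of $(X_i,\bZ_i)$, with mean $0$ and variance $\sigma^2\in(0,\infty)$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\Rightarrow$ for convergence in distribution.

Fix a degree $k\geq0$. Take knots $0=t_0<t_1<\dots<t_{N_n+1}=1$ with mesh $h=\max_j(t_{j+1}-t_j)$. Let $S_{k,N_n}$ be the space of splines of degree $k$ on these knots, and let $B_1,\dots,B_{k_n}$ be its B-spline basis, where $k_n=N_n+k+1$. Let $B$ be the $n\times k_n$ matrix with entries $\langle X_i,B_j\rangle$, and let $A$ be the orthogonal projection of $\mathbb R^n$ onto the column space of $B$. Thus $A=B(B^TB)^{-1}B^T$ whenever the inverse exists, but we do not need it to exist.

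Yuan and Zhang (2017) work under the following assumptions, which they take from Zhou et al.\ (2016).

\medskip
(A1) For some $r$ with $\frac1{4(k+1)}<r<\frac12$, we have $h\asymp n^{-r}$ and $k_n\asymp n^{r}$, and $h/\min_j(t_{j+1}-t_j)$ is bounded.\footnote{Yuan and Zhang (2017) print $k_n\asymp n^{-r}$. This is a misprint, since the other two conditions in (A1) force $k_n\asymp n^r$.}

(A2) $E\|X_1\|^4<\infty$, and the covariance operator of $X_1$ has strictly positive eigenvalues.

(A3) $E|\bZ_1|^4<\infty$ and $E\epsilon_1^4<\infty$.

(A4) $E(Z_{1j}\mid X_1)=\langle X_1,g_j\rangle$ for $1\le j\le p$, and $\alpha,g_1,\dots,g_p\in C^{k+1}([0,1])$.

(A5) With $\eta_i=\bZ_i-E(\bZ_i\mid X_i)$, the matrix $\Sigma=\mathrm{Var}(\eta_1)$ is positive definite.

\medskip
\noindent Of (A1)--(A3) we use only the following consequence.

\medskip
(C) $k_n/n\to0$, \ $nh^{4(k+1)}\to0$, \ $E\|X_1\|^2<\infty$ \ and \ $E|\bZ_1|^4<\infty$.

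\medskip
\noindent The one fact we need about splines is the Jackson-type bound in de Boor (2001, Chapter XII).

\begin{lemma}\label{spline}
For each $f\in C^{k+1}([0,1])$ there is an $s\in S_{k,N_n}$ such that
\[
\sup|f-s|\le C_k\,h^{k+1}\sup|f^{(k+1)}|,
\]
where $C_k$ depends only on $k$.
\end{lemma}

\section{The empirical likelihood method}

Put ${\bf Y}=(Y_1,\dots,Y_n)^T$ and $\bZ=(\bZ_1,\dots,\bZ_n)^T$. The estimating function of Yuan and Zhang (2017) is the covariate times the spline residual,
\[
\bW_i(\beta)=\bZ_i\,\big[(I-A)({\bf Y}-\bZ\beta)\big]_i ,
\]
and their likelihood ratio is
\[
\mathcal R_n(\beta)=\sup\bigg\{\prod_{i=1}^n n\pi_i:\ \pi_i\ge0,\ \sum_{i=1}^n\pi_i=1,\ \sum_{i=1}^n\pi_i\bW_i(\beta)=0\bigg\}.
\]
Weights satisfying these constraints are called \textit{feasible}. If there are none, then $\mathcal R_n(\beta)=0$.

\begin{theorem}\label{main}
Assume (A1)--(A5), or more generally (C), (A4) and (A5). Let $\Sigma_1=E(\bZ_1\bZ_1^T)$, $\Sigma_0=\Sigma^{1/2}\Sigma_1^{-1}\Sigma^{1/2}$ and $\bU\sim\mathcal N(0,I_p)$. Then
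\[
-2\log\mathcal R_n(\beta_0)\Rightarrow \bU^T\Sigma_0\bU .
\]
\end{theorem}

The matrix $\Sigma_1$ is positive definite, because it is the sum of $\Sigma$ and the second moment matrix of $E(\bZ_1\mid X_1)$. The limit is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $\Sigma_0$. Under (A1)--(A5) this is Theorem 1 of Yuan and Zhang (2017). Condition (C) extends the range in (A1) to $\frac1{4(k+1)}<r<1$. It also drops the conditions on the mesh ratio, on the eigenvalues of the covariance operator, and on the fourth moments of $X_1$ and $\epsilon_1$.

\section{Proof}

Throughout this section $\bW_i=\bW_i(\beta_0)$, and sums, products and maxima run over $1\le i\le n$. The first lemma says that the $\bW_i$ are close to $\bZ_i\epsilon_i$ in mean square, while their sum is close to $\sum\eta_i\epsilon_i$. This is why both $\Sigma_1$ and $\Sigma$ occur in the limit.

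\begin{lemma}\label{approx}
Under (C) and (A4),
\[
\sum|\bW_i-\bZ_i\epsilon_i|^2=o_p(n),\qquad \sum\bW_i=\sum\eta_i\epsilon_i+o_p(\sqrt n).
\]
\end{lemma}

{\bf Proof:} For a function $f$, put $m_f=(\langle X_1,f\rangle,\dots,\langle X_n,f\rangle)^T$ and $\rho_f=(I-A)m_f$. The projection $I-A$ annihilates $m_s$ for every $s\in S_{k,N_n}$. So for $f\in\{\alpha,g_1,\dots,g_p\}$, with $s$ as in Lemma \ref{spline},
\begin{equation}\label{bias}
|\rho_f|^2\le|m_{f-s}|^2\le\|f-s\|^2\sum\|X_i\|^2=O_p(nh^{2(k+1)})=o_p(\sqrt n).
\end{equation}
Let $\beps=(\epsilon_1,\dots,\epsilon_n)^T$. The residual vector at $\beta_0$ is
\[
e=(I-A)(m_\alpha+\beps)=\beps+d,\qquad\text{where } d=\rho_\alpha-A\beps .
\]
Since $\bW_i=\bZ_ie_i$, we have $\bW_i-\bZ_i\epsilon_i=\bZ_id_i$ and
\begin{equation}\label{split}
\sum\bW_i-\sum\eta_i\epsilon_i=\sum\eta_id_i+\sum(\bZ_i-\eta_i)e_i .
\end{equation}
Let $E_X$ denote expectation given $X_1,\dots,X_n$. By the conditional Markov inequality, it suffices to show that $\sum|\bZ_id_i|^2$ and the squared norms of the two sums on the right of (\ref{split}) have $E_X$-expectation $o_p(n)$.

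Put $v_i=E(|\bZ_i|^2\mid X_i)$ and $v=(v_1,\dots,v_n)^T$. Then $E|v|^2\le nE|\bZ_1|^4$, so $|v|=O_p(\sqrt n)$. Given all the $X_i$ and $\epsilon_i$, the vector $d$ is fixed, $|\bZ_i|^2$ has mean $v_i$, and the $\eta_i$ are independent and centered, with $|\eta_i|^2$ having mean at most $v_i$. Since $A$ is an orthogonal projection determined by the $X_i$, we also have $E_Xd_i^2=\rho_{\alpha,i}^2+\sigma^2A_{ii}$ and $\sum A_{ii}^2\le\mathrm{tr}\,A\le k_n$. Hence, by the Cauchy--Schwarz inequality, (\ref{bias}) and $k_n=o(n)$,
\begin{align*}
E_X\Big|\sum\eta_id_i\Big|^2\le E_X\sum|\bZ_id_i|^2
&=\sum v_i\big(\rho_{\alpha,i}^2+\sigma^2A_{ii}\big)\\
&\le|v|\big(|\rho_\alpha|^2+\sigma^2\sqrt{k_n}\big)=o_p(n).
\end{align*}
By (A4), the $j$th coordinate of the last sum in (\ref{split}) is $m_{g_j}^Te=\rho_{g_j}^T(\rho_\alpha+\beps)$. Using (\ref{bias}) again,
\[
E_X\big(m_{g_j}^Te\big)^2\le|\rho_{g_j}|^2\big(|\rho_\alpha|^2+\sigma^2\big)=o_p(n).
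\]
This proves the lemma. \qed

\medskip
The second lemma is deterministic and holds for any vectors $\bW_i$. Let $\bS=\sum\bW_i$ and $V=\sum\bW_i\bW_i^T$. When $V$ is invertible, put
\[
Q=\bS^TV^{-1}\bS,\qquad u_i=\bW_i^TV^{-1}\bS,\qquad \tau=\max|u_i| .
\]

\begin{lemma}\label{sandwich}
If $V$ is invertible and $\tau\le\frac12$, then
\[
\big|-2\log\mathcal R_n(\beta_0)-Q\big|\le2\tau Q .
\]
\end{lemma}

{\bf Proof:} The definitions give $\sum u_i\bW_i=\bS$ and $\sum u_i=\sum u_i^2=Q$. In particular $Q\le n/2$, and the weights $(1-u_i)/(n-Q)$ are feasible. On the other hand, any feasible weights satisfy $\sum\pi_i(1+u_i)=1$, so $\prod n\pi_i(1+u_i)\le1$ by the arithmetic--geometric mean inequality. As $(1-Q/n)^{-n}\ge \exp(Q)$, these two facts give
\[
\exp(Q)\prod(1-u_i)\ \le\ \mathcal R_n(\beta_0)\ \le\ \prod(1+u_i)^{-1}.
\]
For $|x|\le\frac12$ we have $|\log(1+x)-x+x^2/2|\le|x|^3$. Therefore the logarithm of each bound differs from $-Q/2$ by at most $\sum|u_i|^3\le\tau Q$. \qed

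\medskip
{\bf Proof of Theorem \ref{main}:} The vectors $\eta_i\epsilon_i$ are i.i.d.\ with mean $0$ and covariance $\sigma^2\Sigma$. Lemma \ref{approx} and the central limit theorem give
\[
\bS/\sqrt n\Rightarrow\sigma\Sigma^{1/2}\bU .
\]
The vectors $\xi_i=\bZ_i\epsilon_i$ are i.i.d.\ with $E(\xi_1\xi_1^T)=\sigma^2\Sigma_1$. They satisfy $\max|\xi_i|=o_p(\sqrt n)$, because for each $c>0$
\[
nP(|\xi_1|>c\sqrt n)\le c^{-2}E\big(|\xi_1|^2\,1\{|\xi_1|>c\sqrt n\}\big)\to0 .
\]
By Lemma \ref{approx}, $D=\sum|\bW_i-\xi_i|^2$ is $o_p(n)$. The triangle and Cauchy--Schwarz inequalities then yield
\begin{gather*}
\max|\bW_i|\le\max|\xi_i|+\sqrt D=o_p(\sqrt n),\\
\Big|V-\sum\xi_i\xi_i^T\Big|\le D+2\Big(D\sum|\xi_i|^2\Big)^{1/2}=o_p(n).
\end{gather*}
By the law of large numbers, $V/n\xrightarrow{P}\sigma^2\Sigma_1$. So $V$ is invertible with probability tending to one, and
\[
\tau\le|V^{-1}\bS|\max|\bW_i|=O_p(n^{-1/2})\,o_p(\sqrt n)=o_p(1).
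\]
Lemma \ref{sandwich} and Slutsky's theorem now give
\[
-2\log\mathcal R_n(\beta_0)=(1+o_p(1))\,\bS^TV^{-1}\bS\ \Rightarrow\ \bU^T\Sigma^{1/2}\Sigma_1^{-1}\Sigma^{1/2}\bU ,
\]
as claimed. \qed

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bonnal, H. and Renault, E. (2004). On the efficient use of the informational content of estimating equations: implied probabilities and Euclidean empirical likelihood. CIRANO Scientific Series 2004s-18.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. \textit{Econometric Theory} 34, 277--301. arXiv:1505.08120.

de Boor, C. (2001). \textit{A Practical Guide to Splines}, revised edition. Springer.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. \textit{J. Multivariate Anal.} 50, 30--40.

Duchi, J. C., Glynn, P. W. and Namkoong, H. (2021). Statistics of robust optimization: a generalized empirical likelihood approach. \textit{Math. Oper. Res.} 46, 946--969.

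Gao, H., Hu, J., Liu, P. and Zhou, W. (2026). Anytime-valid empirical likelihood inference from LLM annotations with adaptive human auditing. arXiv:2611.15197.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. \textit{Ann. Statist.} 37, 1079--1111.

Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. \textit{Ann. Statist.} 18, 90--120.

Owen, A. B. (1991). Empirical likelihood for linear models. \textit{Ann. Statist.} 19, 1725--1747.

Owen, A. B. (2001). \textit{Empirical Likelihood}. Chapman \& Hall/CRC.

Peng, H. and Schick, A. (2013). Empirical likelihood approach to goodness of fit testing. \textit{Bernoulli} 19, 954--981. arXiv:1307.5982.

Shin, H. (2009). Partial functional linear regression. \textit{J. Statist. Plann. Inference} 139, 3405--3418.

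Yuan, M. and Zhang, Y. (2017). Empirical likelihood inference for partial functional linear regression models based on B-spline. arXiv:1711.00052.

Zhou, J., Chen, Z. and Peng, Q. (2016). Polynomial spline estimation for partial functional linear regression models. \textit{Comput. Statist.} 31, 1107--1129.

\endgroup

\end{document}
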